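\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\err}{\operatorname{err}}

\title{Exact Generalisation Error of Trained Graph Neural Networks\\ Shows That Memorisation Is Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact formulas for the generalisation error of Graph Neural Networks (GNNs) are known for linear models. The networks used in practice are non-linear, have all their layers trained, and operate on sparse graphs. We derive the \emph{exact asymptotic generalisation error} of such networks, including ReLU and attention-based models, after any fixed number of steps of gradient descent or Adam, when the feature dimension is proportional to the number of nodes. The result holds for the sparse contextual stochastic block model with partial labels, and for every bounded-degree graph with arbitrary labels and Gaussian feature noise. It shows that high-dimensional features give each node a private memory, which training writes and the network reads. Memorisation therefore propagates labels, even when the features are pure noise. For two classes we then determine the smallest error that any message-passing architecture can reach in $T$ training steps, for every $T\ge1$. It is given by a scalar recursion. Its limit can be approached with losses that look only one hop away and a predictor that does not use the graph at all: training time can replace depth.
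\end{abstract}

\section{Introduction}

A GNN for node classification is usually trained end to end, for a few hundred full-batch steps, on one sparse graph whose feature dimension is comparable to its size. Cora, for example, has 2708 nodes, 1433 features and average degree close to four. Ayday, Sabanayagam and Ghoshdastidar \cite{source} argue that such models should be understood through their exact generalisation error, and compute it for linear spectral filters.

One of their experiments calls for a different theory. They take two disjoint copies of Cora, assign one class to each copy, and draw the features at random. A graph convolutional network (GCN) \cite{kipf} then reaches 95\% test accuracy. The features are independent of the labels, the two copies are isomorphic, and the labels are not an input of the network. No network whose weights are fixed in advance can beat chance on this task. All of the accuracy comes from information about individual training nodes that passes through the trained weights.

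Existing theory does not describe this channel for non-linear networks. Exact asymptotics on the contextual stochastic block model (CSBM) \cite{csbm} concern linear GCNs at large degree \cite{shi,dzgcn}. Optimality results on sparse graphs concern fixed classifiers in fixed dimension \cite{bfj,baranwal}. In a recent survey \cite{survey}, the authors of \cite{source} name the error of a trained non-linear GNN on the sparse, partially labelled CSBM as the central open problem of this line of work. We address three questions.

\emph{What is the exact error of a trained non-linear GNN on a sparse graph? How do labels travel through its weights? What is the best error that any architecture can reach by training?}

\textbf{Technical Contributions.}
Theorem~\ref{thm:main} solves the problem of \cite{survey} in the proportional regime, for any fixed width, depth and number of steps. The trained network behaves like the same network trained without a feature matrix. The input at each node is replaced by a signal term, independent Gaussian noise, and a linear combination of the gradients that this node has received. The theorem allows \textbf{training of all layers, discontinuous gradients and unbounded degrees}, and it needs no random model for the graph or the labels. Theorem~\ref{thm:opt} then computes the infimum of this error over all architectures, losses and optimisers. The proofs build on Gaussian conditioning \cite{bolthausen,bm} and on the theory of optimal first-order methods \cite{cmw,mw}. Appendix~\ref{app:related} describes what is taken from them.

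\textbf{Insights from Theory.}
$(i)$ In Section~\ref{sec:noise}, one gradient step turns a two-layer GCN into a non-linear label propagation. It beats chance with pure-noise features, which gives a mechanism for the experiment above.
$(ii)$ In Section~\ref{sec:hetero}, a trained GCN without self-loops has the same error at homophily $h$ and $1-h$, whatever its activations and depth.
$(iii)$ In Section~\ref{sec:opt}, the optimal error is approached without depth. A predictor that sees only the features of one node can reach the detection threshold of the CSBM. It can also outperform every classifier that knows the class means but does not use the training labels.

\section{Preliminaries}
\label{sec:pre}

\textbf{Notation.} The $v$-th row of a matrix $M$ is the row vector $M_v$. We write $u\sim v$ for adjacent nodes. The ball $B_r(v)$ of radius $r$ is rooted at $v$ and records the degrees of its nodes.

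\textbf{Graph Data.} The graph $G_n$ has $n$ nodes. Each node has a \emph{type} $(y_v,x_v,\delta_v)$ from a fixed finite set. Here $y_v$ is the label, $x_v\in\R^{1\times p}$ is a latent feature, and $\delta_v=1$ for training nodes and $0$ for test nodes. The observed label $\bar y_v$ equals $y_v$ on training nodes and a blank symbol elsewhere. For labels $\pm1$ we take $\bar y_v=\delta_vy_v$. No relation between the graph, the labels and the latent features is assumed.

The main example is the \emph{sparse CSBM} with average degree $c>0$, homophily $h\in[0,1]$, label rate $\tau\in(0,1)$ and feature strength $s\ge0$. Put $\rho=2h-1$. Labels are independent uniform signs, edges appear independently with probability $c(1+\rho y_uy_v)/n$, the $\delta_v$ are independent Bernoulli$(\tau)$ variables, and $x_v=\sqrt s\,y_v$.

\textbf{Statistical Framework.} Let $X$ have rows $x_v$. The observed features are
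\[
Z=\frac1d\,X\Phi^\top+\Xi\in\R^{n\times d},\qquad \frac nd\to\kappa\in(0,\infty).
\]
The entries of $\Phi\in\R^{d\times p}$ are $N(0,1)$ and those of $\Xi$ are $N(0,1/d)$. They are independent of each other and of the graph and its types.

\textbf{GNNs as local maps.} The features enter through a linear layer $U=ZW$ with $W\in\R^{d\times k}$. All other parameters form a vector $\theta$. The output $f_v(U,\theta)$ is an isomorphism-invariant measurable function of $B_L(v)$, the rows of $U$ in this ball, and $\theta$. It does not take labels as input. The depth $L$, the width $k$ and the dimension of $\theta$ are arbitrary, but do not depend on $n$. A first layer $\sum_j C^{(j)}ZW^{(j)}$ with several local supports $C^{(j)}$ is covered by concatenating the $W^{(j)}$.

\textbf{Learning Setup.} The loss at step $t$ is $\sum_v\ell_v^t(U,\theta)$. Each $\ell^t_v$ is a local map of the same kind that may also use the observed labels in $B_L(v)$. Supervised training corresponds to $\ell_v^t=\delta_v\,\ell(f_v,y_v)$. Graph regularisers and pseudo-label losses are also allowed. With all gradients evaluated at $(U^t,\theta^t)$, put
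\[
U^t=ZW^t,\qquad \Gamma^t=\nabla_U\sum_v\ell^t_v,\qquad D^t=Z^\top\Gamma^t,\qquad J^t=\frac1n\sum_v\nabla_\theta\ell_v^t .
\]
Thus $D^t$ is the gradient in $W$. The rows of $W^0$ are independent $N(0,\Sigma_0)$ vectors, independent of the data, and $\theta^0$ is deterministic. The optimiser is
\begin{equation}
W_j^{t+1}=\mathsf{opt}_t(W_j^0,D_j^0,\dots,D_j^t),\qquad \theta^{t+1}=\mathsf{opt}'_t(\theta^0,J^0,\dots,J^t),
\label{eq:opt}
\end{equation}
where both maps are continuous and $\mathsf{opt}_t$ grows at most linearly. This includes momentum, weight decay, Adam, and gradient descent: $W^{t+1}=W^t-\eta_tD^t$, $\theta^{t+1}=\theta^t-\eta_tJ^t$. In terms of the features $\sqrt d Z$ and the weights $W/\sqrt d$, this is the usual fan-in initialisation with learning rates of order one on the mean loss.

\textbf{Generalisation Error.} Let $\err$ be a bounded error function. After $T$ steps, the generalisation error is
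\[
R_n^T=\frac{\sum_v(1-\delta_v)\,\err\big(f_v(U^T,\theta^T),y_v\big)}{\sum_v(1-\delta_v)} .
\]
For labels $\pm1$ we use either the \emph{misclassification error} of the sign of $f_v$, with a tie counted as $1/2$, or the \emph{squared error} of $f_v$ clipped to $[-1,1]$.

\section{Generalisation Error in the Proportional Regime}

\begin{assumption}[\textbf{Sparse Graph}]
\label{as:graph}
The typed graphs $G_n$ converge locally in probability to a random rooted typed graph $(\cG,o)$ with $\PP(\delta_o=0)>0$. That is, for every $r$ the empirical distribution of the typed balls $B_r(v)$ converges to the law of $B_r(o)$. Moreover, $\sup_n\E\,\frac1n\sum_v|B_r(v)|^q<\infty$ for all $r,q$.
\end{assumption}

For the sparse CSBM, $\cG$ is the Galton--Watson tree with Poisson$(c)$ offspring. The root has a uniform label and each child keeps the label of its parent with probability $h$ \cite{mns}. The moment bound follows by comparison with a binomial branching process. The error is described by the following process on $\cG$, which involves neither $n$ nor $d$.

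\begin{definition}[\textbf{Effective Training Process}]
\label{def:eff}
Let $\phi\sim N(0,I_p)$ and $W^0\sim N(0,\Sigma_0)$ be independent row vectors. For $t=0,1,\dots$ and $v\in\cG$, define
\begin{align}
U_v^t&=\underbrace{x_v\,\E[\phi^\top W^t]}_{\text{signal}}+\underbrace{\xi_v^t}_{\text{noise}}+\underbrace{\textstyle\sum_{r<t}\Gamma_v^r\,\alpha_{rt}}_{\text{memory}},\label{eq:U}\\
\Gamma_v^t&=\sum_{w\in B_L(v)}\nabla_{U_v}\ell^t_w(U^t,\theta^t),\qquad J^t=\E\,\nabla_\theta\ell^t_o(U^t,\theta^t),\label{eq:G}\\
D^t&=\kappa\,\phi\,\E[x_o^\top\Gamma_o^t]+\zeta^t+\kappa\sum_{r\le t}W^r\beta_{rt},\label{eq:D}
\end{align}
and obtain the random row $W^{t+1}$ and the deterministic vector $\theta^{t+1}$ from \eqref{eq:opt}. The sequences $(\xi_v^t)_t$ are centred Gaussian, independent across nodes, and independent of the typed graph. The sequence $(\zeta^t)_t$ is centred Gaussian and independent of $(\phi,W^0)$. Their covariances are
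\[
\E[(\xi_v^r)^\top\xi_v^t]=\E[(W^r)^\top W^t],\qquad \E[(\zeta^r)^\top\zeta^t]=\kappa\,\E[(\Gamma_o^r)^\top\Gamma_o^t].
\]
The $k\times k$ matrices $\alpha_{rt}$ and $\beta_{rt}$ are least-squares coefficients: they minimise, respectively,
\[
\E\Big\|W^t-\sum_{r<t}\zeta^r\alpha_{rt}\Big\|^2\qquad\text{and}\qquad \E\Big\|\Gamma_o^t-\sum_{r\le t}\xi_o^r\beta_{rt}\Big\|^2 .
\]
\end{definition}

This is an explicit recursion, evaluated in the order $W^t,\xi^t,U^t,\Gamma^t,\zeta^t,D^t,W^{t+1}$. The choice of minimisers is immaterial, since the $\zeta^r$ satisfy the same linear relations as the $\Gamma^r$, and the $\xi^r$ the same as the $W^r$.

\begin{assumption}[\textbf{Regular Network}]
\label{as:net}
(i) For $\theta$ in any compact set there is $C$ such that, with $N_v=|B_{L+1}(v)|$,
\[
\|\nabla_U\ell_v^t\|\le CN_v^C,\qquad \|\nabla_\theta\ell^t_v\|\le CN_v^C\Big(1+\max_{u\in B_L(v)}\|U_u\|\Big)\qquad(t<T).
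\]
(ii) In the effective process, almost surely and for every $v$, the gradient of $\ell_v^t$ is continuous at $(U^t,\theta^t)$ for $t<T$, and $\err(f_v(\cdot),y_v)$ is continuous at $(U^T,\theta^T)$.
\end{assumption}

At a kink of an activation, gradients are defined by any fixed backpropagation convention. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[\textbf{Generalisation Error of Trained GNNs}]
\label{thm:main}
Under Assumptions~\ref{as:graph} and~\ref{as:net}, in probability,
\[
R_n^T\longrightarrow R^T:=\E\big[\err\big(f_o(U^T,\theta^T),y_o\big)\,\big|\,\delta_o=0\big],
\]
where $(U^T,\theta^T)$ is the effective training process. More generally, the trained parameters $\theta^t$, the joint empirical law and second moments of the rows of $(W^t)_{t\le T}$, and the local law of $G_n$ marked by $(U^t)_{t\le T}$ converge to their counterparts in Definition~\ref{def:eff}.
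\end{theorem}

Call a network \emph{standard} if it is trained with the supervised cross-entropy and is built from the following blocks:
\begin{itemize}
\item node-wise affine maps, concatenations and skip connections;
\item sum, mean or degree-normalised aggregation;
\item analytic activations with bounded derivative (tanh, GELU), and layer normalisation with a positive stabilising constant;
\item the piecewise activations ReLU, LeakyReLU and ELU;
\item softmax attention over neighbours \cite{gat}, applied to layer-normalised inputs.
\end{itemize}
Each piecewise unit and each output logit must have an additive bias that is not used earlier in the network. This covers GCN, GIN, GraphSAGE, APPNP, polynomial spectral filters, and GAT with normalisation before attention. The next lemma is proved in Appendix~\ref{app:arch}.

\begin{lemma}[\textbf{Standard Networks Are Regular}]
\label{lem:arch}
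A standard network satisfies Assumption~\ref{as:net}(i). It always satisfies (ii) if it has no piecewise unit and $\err$ is continuous. In general, suppose that $\err$ is continuous or is the misclassification error, and that update $t$ is $\eta_t$ times a direction that does not depend on $\eta_t$. Then (ii) holds whenever $\theta^0,\eta_0,\dots,\eta_{T-1}$ are chosen successively outside sets of Lebesgue measure zero.
\end{lemma}

The effective process can also be run on a finite typed graph $G$ with a uniform root. Let $R^T(G)$ be the resulting error.

\begin{corollary}[\textbf{Every Bounded-Degree Benchmark}]
\label{cor:finite}
Fix $\Delta,\epsilon>0$ and let $d=\lfloor n/\kappa\rfloor$. Suppose that Assumption~\ref{as:net}(i) holds and that $f_v$, $\err$ and the gradients are continuous. Then $\E|R_n^T-R^T(G)|\to0$ uniformly over all typed graphs $G$ with $n$ nodes, degrees at most $\Delta$, and at least $\epsilon n$ test nodes.
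\end{corollary}

\section{Insights via Generalisation Error: What Does Training Add?}

The signal and noise terms of \eqref{eq:U} are what a fresh sample would see. The memory term is specific to the nodes that received gradients. For independent samples it only separates the training error from the test error. On a graph it is also read by test nodes. In this section the labels are $\pm1$ and $x_v=\sqrt s\,y_v$. Let $S_{uv}=(\deg u\,\deg v)^{-1/2}$ for $u\sim v$, and $S_{uv}=0$ otherwise.

\subsection{Random Features: When Noise Propagates Labels}
\label{sec:noise}

\begin{corollary}[\textbf{A GCN Learns Label Propagation}]
\label{cor:noise}
Train the two-layer GCN $f=S\tanh(SZW)a$ with the supervised logistic loss, starting from $W^0=0$ and $a\in\R^k\setminus\{0\}$. After one gradient step of size $\eta>0$, the effective output is
\[
f=S\,\psi\big(S(M+\kappa s\,m\,y+\xi)\big),\qquad M=S^2\bar y,\quad m=\E[y_oM_o],\quad \psi(z)=\sum_ja_j\tanh(\eta a_jz/2),
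\]
where the $\xi_v$ are independent $N(0,\kappa^2sm^2+\kappa\E M_o^2)$ variables. On the sparse CSBM with pure-noise features ($s=0$), the misclassification error converges to a limit strictly below $1/2$ for every $h\ne1/2$.
\end{corollary}

The trained GCN acts as if the propagated labels $S^2\bar y$ had been supplied as a feature. On the duplicated graph of \cite{source}, $M_v$ has the sign of the class whenever it is non-zero, and the competing noise has variance proportional to $n/d$. Random features are therefore an active source of accuracy.

\begin{remark}
\label{rem:reach}
Under a supervised loss, the memory term vanishes at nodes farther than $L$ from the training set. A test node can benefit from it only within distance $2L$ of a training node, however long the training lasts.
\end{remark}

\subsection{Heterophilic Data: What a GCN Cannot Distinguish}
\label{sec:hetero}

GCNs have been observed to recover under strong heterophily \cite{source}. Without self-loops and skip connections, the recovery is complete.

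\begin{corollary}[\textbf{Homophily--Heterophily Symmetry}]
\label{cor:sym}
Let $H^{(0)}=U$, $H^{(l+1)}=\sigma_l(SH^{(l)};\theta)$ and $f=H^{(L)}$, where the $\sigma_l$ are node-wise maps. Train with any supervised loss satisfying Assumption~\ref{as:net} and any optimiser \eqref{eq:opt}. On the sparse CSBM, $R^T(h)=R^T(1-h)$ for all $T,c,s,\tau,\kappa$.
\end{corollary}

\subsection{Optimal Architectures: When Training Replaces Depth}
\label{sec:opt}

Ayday et al.\ \cite{source} close by asking whether convolutions are the best way to combine features with structure. We compute the error against which every such design should be measured.

For $\gamma\ge0$, attach to each node of $\cG$ the observation $O_v=\sqrt\gamma\,y_v+g_v$, with independent standard Gaussian $g_v$. Let $\cO_\gamma$ be the $\sigma$-field generated by the rooted graph, the observed labels and these observations. Put
\[
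Q(\gamma)=\E\big[\E(y_o\mid\cO_\gamma)^2\big],
\]
and let $\cE(\gamma)$ be the Bayes error for predicting $y_o$ from $\cO_\gamma$, given $\delta_o=0$. Define
\begin{equation}
\gamma_0=0,\qquad \gamma_{t+1}=\Psi(\gamma_t),\qquad \Psi(\gamma)=\frac{\kappa s^2Q(\gamma)}{1+\kappa sQ(\gamma)} .
\label{eq:rec}
\end{equation}
Since $Q$ is non-decreasing, $\gamma_t$ increases to a limit $\gamma_*\le s$.

\begin{theorem}[\textbf{Optimal Error of Trained GNNs}]
\label{thm:opt}
Under Assumption~\ref{as:graph}, the following hold for both the misclassification and the squared error.
\begin{itemize}
\item[(i)] For every $T\ge1$,
\[
\inf R^T=\cE(\gamma_T).
\]
The infimum is over all widths, depths, networks, losses, initialisations and optimisers of Section~\ref{sec:pre} that satisfy Assumption~\ref{as:net}. The infimum over $T$ is $\cE(\gamma_*)$.
\item[(ii)] For every $\epsilon>0$, some network trained by gradient descent for finitely many steps has $R^T\le\cE(\gamma_*)+\epsilon$, although its losses $\ell_v^t$ use only $\bar y_v$ and the rows of $U$ at $v$ and its neighbours, and its output $f_v$ depends only on $U_v$.
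\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Part (i) shows that nothing is lost by withholding the labels from the input of the network, however small the constant $d/n$ is. In part (ii), each step stores the result of one aggregation in the memory of a node, where its neighbours read it at the next step. The losses are designed for this purpose and act on unlabelled nodes too, which avoids the barrier of Remark~\ref{rem:reach}. The result is consistent with the success of distilling GNNs into graph-free predictors on a fixed graph \cite{glnn}.

On the CSBM, let $\cE_0(s)$ be the Bayes error given the tree and the observations with $\gamma=s$, but no labels. It bounds from below the error of the locally optimal classifiers of \cite{bfj} at every depth, even though they know the class means.

\begin{corollary}[\textbf{Optimal Training on the Sparse CSBM}]
\label{cor:csbm}
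Consider the squared error, for which the trivial predictor has error $1$.
\begin{itemize}
\item[(i)] If $c\rho^2+\kappa s^2<1$, then $\cE(\gamma_*)\to1$ as $\tau\to0$. If $c\rho^2+\kappa s^2>1$, then $\sup_{\tau\in(0,1)}\cE(\gamma_*)<1$.
\item[(ii)] If $h\neq1/2$, then $\cE(\gamma_*)<\cE_0(s)$ for all sufficiently large $\kappa$.
\end{itemize}
\end{corollary}

The threshold in (i) is the information-theoretic detection threshold of the CSBM \cite{csbm,lusen}. By Theorem~\ref{thm:opt}(ii), trained networks reach it without a deep receptive field. Corollaries~\ref{cor:finite}, \ref{cor:noise}, \ref{cor:sym} and~\ref{cor:csbm} are proved in Appendix~\ref{app:cor}.

\section{Conclusion}

We have derived the limiting error of non-linear GNNs with all layers trained on sparse graphs, and its optimum over architectures.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Key Theoretical Insights}\\[2pt]
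1. High-dimensional features act as a \textbf{writable memory} at every node, and this memory propagates labels.\\
2. A GCN without self-loops performs equally well at homophily $h$ and $1-h$ on the two-class CSBM.\\
3. The optimal error follows a scalar recursion, and \textbf{training time can replace depth} in reaching it.}}
\end{center}

The analysis has limits. Width, depth and the number of steps are fixed as $n\to\infty$, and no convergence rate is given. The feature noise is Gaussian and isotropic. Global attention, and attention on unbounded inputs, are not covered. Theorem~\ref{thm:opt} concerns the training procedures of Section~\ref{sec:pre}, not all estimators, and it does not say that ordinary supervised training attains the optimum. For any given architecture, Theorems~\ref{thm:main} and~\ref{thm:opt} together determine how far it falls short.

\appendix

\section{Related Work}
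\label{app:related}

\paragraph{Generalisation Error of GNNs.}
The formula of \cite{source} assumes that features and targets share the eigenvectors of the Laplacian, and that the training covariance equals the full covariance. The statistical physics analyses \cite{shi,dzgcn} treat linear GCNs with convex losses in the proportional regime. For non-linear GNNs, the available guarantees are bounds, such as those of \cite{chen}; see \cite{survey} for an overview. A link between GNN training and label propagation was drawn in \cite{yangwu} through the neural tangent kernel. Theorem~\ref{thm:main} makes such a link exact at finite width, with feature learning.

\paragraph{High-Dimensional Training Dynamics.}
Equations with Gaussian noise and a memory term are familiar from dynamical mean-field theory for independent samples \cite{ccm,gerbelot}. Our proof uses the conditioning method of \cite{bolthausen,bm}, and it expresses the memory through regression coefficients as in \cite{tp}. State evolution for non-separable maps \cite{bmn} already permits interactions between rows, provided that the maps are uniformly Lipschitz. That condition fails for ReLU gradients, and in general for unbounded degrees. We therefore give a direct proof in the topology of local convergence, which also identifies the limit as a process on the limiting graph.

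\paragraph{Optimal Algorithms and Memorisation.}
The lower bound in Theorem~\ref{thm:opt} adapts the argument of \cite{cmw,mw} to graphs. On the CSBM, \eqref{eq:rec} is the recursion expected for the combination of belief propagation and approximate message passing \cite{csbm,dzopt}. That algorithm receives the labels as input, and \cite{dzopt} conjectures that it is Bayes optimal. Our upper bound uses two known ideas: one gradient step on a wide layer can memorise Gaussian data \cite{daniely}, and random identifiers make message passing universal \cite{abboud}. Here they are combined so that training itself carries out the message passing.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Local limits are unimodular \cite{al}. In particular, a property that holds almost surely at the root holds almost surely at every node.

Write $\langle F,F'\rangle=F^\top F'/n$ for node vectors in $\R^n$ and $\langle w,w'\rangle=w^\top w'/d$ for weight vectors in $\R^d$. The symbol $o(1)$ denotes a vector whose norm in this normalisation tends to zero in probability. The operator norm of $\Xi$ is bounded with probability tending to one, so $\Xi$ and $\Xi^\top$ map $o(1)$ to $o(1)$.

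A finite family of node vectors \emph{converges} if $G_n$, marked with the types and these vectors, converges locally in probability, and their empirical second moments converge in probability to the finite second moments at the limiting root. Local convergence is tested on bounded continuous functions of marked balls. For weight vectors we use the same definition on the graph with $d$ nodes and no edges. Inside an expectation, a vector stands for its limit at the root.

\begin{lemma}
\label{lem:closure}
Consider a convergent family.
\begin{itemize}
\item[(a)] Inner products of its members converge. The family remains convergent if we append a linear combination whose coefficients converge in probability to constants, plus an $o(1)$ vector.
\item[(b)] It remains convergent if we append an independent standard Gaussian vector. In the limit, this vector becomes independent standard Gaussian marks.
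\item[(c)] Suppose that it contains a matrix $U$ whose limit is the effective $U^t$, and that $\theta\to\theta^t$ in probability. If $t<T$, we may append $\nabla_U\sum_v\ell_v^t(U,\theta)$, and $\frac1n\sum_v\nabla_\theta\ell^t_v(U,\theta)$ converges. The limits are given by \eqref{eq:G}. If $t=T$, the test error converges to $R^T$. To a family of weight vectors we may append any continuous row-wise function of linear growth.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Weak convergence and convergence of second moments make the squares uniformly integrable in probability. This handles inner products and linear combinations. An $o(1)$ vector exceeds a given $\epsilon$ in absolute value on a vanishing fraction of nodes. By Cauchy--Schwarz and Assumption~\ref{as:graph}, the fraction of nodes within distance $r$ of these also vanishes.

(b) Take a bounded continuous function of the marked $r$-ball and average it over the nodes. Given the old marks, its mean is the average of a bounded continuous function of those marks. Its conditional variance is at most $Cn^{-2}\sum_v|B_{2r}(v)|$, which tends to zero in probability.

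(c) Local convergence follows from Assumption~\ref{as:net}(ii) and the continuous mapping theorem. It remains to check uniform integrability. Row $v$ of the gradient in $U$ is bounded by a constant times a power of $|B_{2L+1}(v)|$, so all its empirical moments are bounded in probability. For the gradient in $\theta$, Assumption~\ref{as:net}(i) gives
\[
\frac1n\sum_v\|\nabla_\theta\ell_v^t\|^{3/2}\le\frac{C'}n\sum_u|B_{2L+1}(u)|^{C'}\big(1+\|U_u\|^{3/2}\big).
\]
By H\"older's inequality with exponents $4$ and $4/3$, this is bounded in probability. The error function is bounded. Finally, linear growth preserves uniform integrability of squares.
\end{proof}

\textbf{The induction hypothesis.} We follow the training one multiplication by $\Xi$ or $\Xi^\top$ at a time. We maintain a $\sigma$-field $\cF$ containing the typed graph, $\Phi$ and $W^0$. We also maintain $\cF$-measurable orthonormal weight vectors $a_i$, orthonormal node vectors $b_j$, node vectors $g_i$ and weight vectors $g_j'$. Let $P_a^\perp$ and $P_b^\perp$ be the projections orthogonal to the $a_i$ and to the $b_j$. The following properties are preserved.

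\begin{itemize}
\item[(H1)] The vectors $\Xi a_i$ and $\Xi^\top b_j$ are $\cF$-measurable. Given $\cF$, the matrix $P_b^\perp\Xi P_a^\perp$ has the law of $P_b^\perp\Xi'P_a^\perp$, where $\Xi'$ is an independent copy of $\Xi$.
\item[(H2)] The columns of $X$ and $\Phi$, the vectors $a_i,b_j,g_i,g'_j$, and all iterates computed so far form convergent families. Each iterate differs by $o(1)$ from an $\cF$-measurable proxy. The limits of the $g_i$ are independent standard Gaussian marks, independent of the typed graph. The limits of the $g'_j$ are independent standard Gaussians, independent of $(\phi,W^0)$.
\item[(H3)] For all $i$ and $j$,
\[
\Xi a_i=g_i+\kappa^{-1/2}\sum_{j'}\E[g'_{j'}a_i]\,b_{j'}+o(1),\qquad
\Xi^\top b_j=\kappa^{1/2}g'_j+\kappa\sum_{i'}\E[g_{i'}b_j]\,a_{i'}+o(1).
\]
\end{itemize}
Initially there are no $a_i$ or $b_j$, and the properties are immediate.

\textbf{Multiplication by $\Xi$.} Let $w$ be a column of $W^t$. If its limit lies in the span of the limits of the $a_i$, we leave $\cF$ unchanged. Otherwise, apply $P_a^\perp$ to the proxy of $w$ and normalise, to obtain an $\cF$-measurable unit vector $a$. The normalising constant has a positive limit, so $a$ converges by Lemma~\ref{lem:closure}(a). On the negligible event that this constant vanishes, take any unit vector orthogonal to the $a_i$.

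By (H1), $P_b^\perp\Xi a=P_b^\perp g$ for a standard Gaussian vector $g$ independent of $\cF$. Its components along the $b_j$ are supplied by extra randomness, and they contribute $o(1)$. Hence
\[
\Xi a=g+\sum_j\langle b_j,\Xi a\rangle\,b_j+o(1),\qquad
\langle b_j,\Xi a\rangle=\frac dn\langle\Xi^\top b_j,a\rangle\to\kappa^{-1/2}\E[g_j'a].
\]
The last step uses (H3) and $a\perp a_i$.

Append $a$ and $g$ to the lists, and add $g$ to $\cF$. Property (H1) persists because orthogonal components of a Gaussian matrix are independent. Property (H2) follows by applying Lemma~\ref{lem:closure}(b) to the proxies and then Lemma~\ref{lem:closure}(a) to the iterates. The display proves the new identity in (H3). The old identities persist because $\E[gb_j]=0$.

In both cases we now have $w=\sum_i\E[wa_i]a_i+o(1)$, and therefore
\begin{equation}
\Xi w=\sum_i\E[wa_i]\,g_i+\kappa^{-1/2}\sum_j\E[g'_jw]\,b_j+o(1).
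\label{eq:fw}
\end{equation}

\textbf{Multiplication by $\Xi^\top$.} Let $F$ be a column of $\Gamma^t$, and exchange the roles of the two sides. For a new unit vector $b$, (H1) gives $P_a^\perp\Xi^\top b=\sqrt{n/d}\,P_a^\perp g'$ with $g'$ standard Gaussian and independent of $\cF$. Moreover, $\langle a_i,\Xi^\top b\rangle=\frac nd\langle\Xi a_i,b\rangle\to\kappa\,\E[g_ib]$. As before, (H1)--(H3) persist and
\begin{equation}
\Xi^\top F=\kappa^{1/2}\sum_j\E[Fb_j]\,g'_j+\kappa\sum_i\E[g_iF]\,a_i+o(1).
\label{eq:bw}
\end{equation}

\textbf{Identification of the limit.} Define the columns of $\xi^t$ and $\zeta^t$ as the limits of the first terms in \eqref{eq:fw} and \eqref{eq:bw}. By (H2) and orthonormality, they have the laws prescribed in Definition~\ref{def:eff}.

The limits of the $a_i$ form an orthonormal basis of the span of the entries of the $W^r$ treated so far. The map $a_i\mapsto g_i$ is an isometry that sends $W^r$ to $\xi_o^r$. The sum $\sum_i\E[g_iF]a_i$ is the preimage of the orthogonal projection of $F$ onto the range of this isometry. The second term of \eqref{eq:bw} thus converges to the corresponding column of $\kappa\sum_{r\le t}W^r\beta_{rt}$. Likewise, $b_j\mapsto g'_j$ is an isometry that sends $\Gamma_o^r$ to $\kappa^{-1/2}\zeta^r$. The second term of \eqref{eq:fw} thus converges to the corresponding column of $\sum_{r<t}\Gamma^r\alpha_{rt}$.

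Finally, $\Phi^\top W^t/d\to\E[\phi^\top W^t]$ and $X^\top\Gamma^t/d\to\kappa\E[x_o^\top\Gamma_o^t]$. This gives \eqref{eq:U} and \eqref{eq:D}. Up to $o(1)$, both $U^t$ and $D^t$ are fixed linear combinations of $\cF$-measurable vectors, so they have proxies.

\textbf{The non-linear steps.} Lemma~\ref{lem:closure}(c) gives the convergence of $\Gamma^t$ and $J^t$, and hence of $\theta^{t+1}$. Evaluate the gradient also at the proxy of $U^t$ and the limiting value of $\theta^t$. This $\cF$-measurable matrix and $\Gamma^t$ converge jointly to the same limit, so their difference is $o(1)$ by Lemma~\ref{lem:closure}(a). The same argument applies to $W^{t+1}$. This closes the induction. At step $T$, Lemma~\ref{lem:closure}(c) gives $R_n^T\to R^T$. \qed

\section{Proof of Lemma~\ref{lem:arch}}
\label{app:arch}

Let $\theta$ range over a compact set. In the computation of $f_v$, each block has a derivative in its input bounded by $CN_v^C$. For attention, this holds because layer normalisation has bounded output and bounded derivative. All hidden representations, and the derivative of each block in its own parameters, are therefore bounded by $CN_v^C(1+\max_u\|U_u\|)$, after increasing $C$. The cross-entropy has a bounded gradient, so the chain rule gives (i). Without piecewise units, the network is smooth, and (ii) holds for continuous $\err$.

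In general, select one branch at every occurrence of a piecewise unit in the computation of $f_v$, and extend that branch analytically to $\R$. The input of each piecewise unit then becomes a real-analytic function of $(U,\theta)$. So does each difference of two logits, or the single logit in the binary case. Call all functions obtained in this way, over all selections, \emph{switching functions}. There are finitely many for each $v$. If none vanishes at a point, then near that point the network is analytic and its predicted class is constant. It suffices to show that almost surely none vanishes at $(U^t,\theta^t)$, for each $t\le T$.

Each switching function is a bias plus terms that do not involve this bias. The law of $U^0$ does not depend on $\theta^0$. By Fubini's theorem, the claim holds at $t=0$ for almost every $\theta^0$.

Assume it up to time $t$, and write $W^{t+1}=W^t-\eta_tV$, where $V$ does not depend on $\eta_t$. The multiplication step of Appendix~\ref{app:main}, applied to $V$, shows that $(U^t,ZV)$ converges jointly to some $(U^t,Y)$. For every $\eta_t$, the effective field $U^{t+1}$ therefore has the law of $U^t-\eta_tY$, jointly with the typed graph. The vector $\theta^{t+1}$ is also affine in $\eta_t$. Along this line, each switching function is analytic in $\eta_t$ and almost surely non-zero at $\eta_t=0$. It thus has countably many zeros. By Fubini's theorem, the claim holds at time $t+1$ for almost every $\eta_t$. \qed

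\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

We use two elementary facts. First, consider an observation $z\,m+g$ of a scalar $z$, where $m$ is a fixed vector and $g$ is an independent centred Gaussian vector. Its signal-to-noise ratio (SNR) is $\sup_e(m\cdot e)^2/\operatorname{Var}(g\cdot e)$, with $0/0=0$. If the SNR is at most $\gamma$, the observation can be simulated from $\sqrt\gamma\,z+N(0,1)$ and independent randomness.

Second, $Q$ and $\cE$ are monotone and left-continuous. Monotonicity follows from the first fact. Any bounded predictor can be approximated in $L^2$ by a bounded continuous function of a finite ball. For the misclassification error, this function may be read as the mean of a random sign. The error of such a predictor is continuous in $\gamma$. Hence $1-Q$ and $\cE$ are infima of continuous functions. Being non-increasing, they are left-continuous. In particular, $\cE(\gamma_T)\to\cE(\gamma_*)$.

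\subsection{Lower Bound}

We show by induction that $(U^r)_{r\le t}$ can be simulated from $\cO_{\gamma_t}$ and independent randomness. By \eqref{eq:U} and \eqref{eq:G}, these fields, and the gradients computed from them, are functions of the graph, the observed labels and the variables
\[
\sqrt s\,y_v\,\E[\phi W^r]+\xi_v^r,\qquad r\le t,\quad v\in\cG .
\]
These are Gaussian observations of $y_v$ with independent noise across nodes. Since $\xi$ has the second moments of $W$, it suffices to prove that
\begin{equation}
s\,(\E[\phi w])^2\le\gamma_t\,\E[w^2]
\label{eq:snr}
\end{equation}
for every linear combination $w$ of the entries of $W^0,\dots,W^t$. For $t=0$, the left side vanishes.

Let $t\ge1$. By \eqref{eq:opt} and \eqref{eq:D}, $W^0,\dots,W^t$ are functions of $W^0$ and of
\[
\kappa\sqrt s\,\phi\,\E[y_o\Gamma_o^r]+\zeta^r,\qquad r<t .
\]
This is a Gaussian observation of $\phi$ with SNR
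\[
\nu=\kappa s\,\sup_F\frac{(\E[y_oF])^2}{\E F^2},
\]
where $F$ ranges over linear combinations of the entries of $\Gamma_o^0,\dots,\Gamma_o^{t-1}$. By induction, $F$ can be simulated from $\cO_{\gamma_{t-1}}$. Cauchy--Schwarz then gives $\nu\le\kappa sQ(\gamma_{t-1})$. As $\phi$ is standard Gaussian, its posterior mean has second moment $\nu/(1+\nu)$. Hence $(\E[\phi w])^2\le\frac{\nu}{1+\nu}\E[w^2]$, which proves \eqref{eq:snr}. At $t=T$ we obtain $R^T\ge\cE(\gamma_T)$.

\subsection{Writing to Memory}

A \emph{target} is a bounded local map $F_v$ of the graph, the observed labels and $U$. We require it to be continuously differentiable in $U$, with gradient at most $CN_v^C$. A \emph{scheme} is a run of gradient descent with step size one, without parameters $\theta$, of the following form. Each column of $W^0$ is either zero or an independent standard Gaussian vector, called a \emph{random column}. Each step selects some zero columns $j$ that have not been selected before, and uses the loss
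\[
\ell_v=-\sum_jF_v^{(j)}\tanh(U_{vj}).
\]
The targets $F^{(j)}$ involve only random columns and previously selected columns.

Since $U_{vj}=0$ before the step, the step sets column $j$ of $W$ to $Z^\top F^{(j)}$ and changes no other column. We say that it \emph{writes} $F^{(j)}$. These losses have continuous gradients and satisfy Assumption~\ref{as:net}(i). \emph{Extending} a scheme by further columns and steps does not affect its earlier columns.

Consider a random column that no target has used yet. At finite $n$ it is independent of $\Phi$ and of all other columns of $W$, so its limit is orthogonal to theirs. It is also independent of $\zeta$. By \eqref{eq:U}, the corresponding column of $U$ consists of independent standard Gaussians. They are independent of the typed graph and of the other columns of $U$ produced so far.

\begin{lemma}[\textbf{Writing}]
\label{lem:write}
After $F$ is written, a fixed linear combination of the entries of $U_v$ equals
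\[
V_v(F)=F_v+\kappa s\,m\,y_v+\xi_v,\qquad m=\E[y_oF_o].
\]
Here $\xi_v$ is the noise associated in \eqref{eq:U} with the weight variable $w=\kappa\sqrt s\,m\,\phi+\zeta$, and $\zeta$ is the noise associated in \eqref{eq:D} with $F$. In particular, $\operatorname{Var}\xi_v=\kappa^2sm^2+\kappa\E F_o^2$.
\end{lemma}

\begin{proof}
The gradient column is $-F$. By \eqref{eq:D}, the new column of $W$ equals $w$ plus a linear combination of existing columns. The right side of \eqref{eq:U} is linear in the columns of $W$. Subtracting the same combination of columns of $U$ therefore leaves the field associated with $w$. Its signal term is $\sqrt s\,y_v\E[\phi w]=\kappa smy_v$. The projection of $w$ onto the variables $\zeta^r$ is $\zeta$, so its memory term is $F_v$.
\end{proof}

\begin{lemma}[\textbf{Storage}]
\label{lem:store}
Let $F$ be a target and $\epsilon>0$. By writing finitely many columns in one step, we can make $F_o$ lie within $\epsilon$ in $L^2$ of a continuous function of the single row $U_o$.
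\end{lemma}

\begin{proof}
Take $K$ unused random columns, and let $e_v^{(j)}$ be the hyperbolic tangent of their entries in $U_v$. These masks are independent and centred, with a common variance $\sigma^2>0$. They are independent of $(F,y)$. Write the $K$ targets $Fe^{(j)}$. Each has $m=0$, so
\[
V_o(Fe^{(j)})=F_oe_o^{(j)}+\xi_o^{(j)}.
\]
The targets are orthogonal in $L^2$, so the $\xi_o^{(j)}$ are independent $N(0,\kappa\sigma^2\E F_o^2)$ variables. They are independent of the masks, because $\zeta$ is independent of $W^0$. Hence
\[
\frac1{K\sigma^2}\sum_{j=1}^Ke_o^{(j)}\,V_o(Fe^{(j)})-F_o
\]
has second moment $O(1/K)$. The sum is a continuous function of $U_o$.
\end{proof}

\subsection{Upper Bound in Part (i)}

Call a random variable \emph{observable} for a scheme if it is a measurable function of the rooted graph, $\bar y$ and $U$. Every bounded observable variable is an $L^2$ limit of targets. Indeed, it can first be approximated by a function of a finite ball. We then keep finitely many ball shapes, approximate smoothly on each, and average over automorphisms.

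Say that a scheme \emph{exposes} $\gamma$ if it has an observable field $\sqrt\gamma\,y_v+g_v$, where the $g_v$ are independent standard Gaussians, independent of the typed graph. A single random column exposes $0$.

Suppose that a scheme exposes $\gamma$ and that $Q(\gamma)>0$. The variable $F^*=\E(y_o\mid\cO_\gamma)$ is observable, and $\E[y_oF^*]=\E[(F^*)^2]=Q(\gamma)$. Write a target $F$ close to $F^*$ in $L^2$. By Lemma~\ref{lem:write}, the observable field $V(F)-F$ exposes, after rescaling,
\begin{equation}
\frac{\kappa^2s^2m^2}{\kappa^2sm^2+\kappa\E F_o^2}.
\label{eq:expose}
\end{equation}
This tends to $\Psi(\gamma)$ as $F_o\to F^*$. If $Q(\gamma)=0$, then $\Psi(\gamma)=0$ and there is nothing to do. By induction and the left-continuity of $\Psi$, for every $\epsilon>0$ there is a scheme with $T$ steps that exposes some $\gamma\ge\gamma_T-\epsilon$.

Approximate the Bayes predictor for $\cO_\gamma$ in probability by a target. For the misclassification error, take this predictor to have values $\pm1$. The target may still use $\bar y$. Extend it continuously to real values of $\bar y$, and use the first step to store $\bar y$ in additional columns by Lemma~\ref{lem:store}. Replace each $\bar y_u$ by its approximation in terms of $U_u$. The result is a continuous local output that takes no labels as input, and that is arbitrarily close in probability to the Bayes predictor.

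Adding an arbitrarily small suitable constant removes any atom of the output at zero, so Assumption~\ref{as:net}(ii) holds. The error is arbitrarily close to $\cE(\gamma)$. Letting $\epsilon\to0$ completes the proof of (i).

\subsection{Part (ii)}

From now on, all schemes and extensions use only \emph{one-hop targets}
\[
F_v=\psi\Big(U_v,\ \bar y_v,\ \sum_{u\sim v}\chi(U_u)\Big),
\]
where $\psi$ and $\chi$ are bounded and have bounded continuous derivatives. Multiplication by a mask preserves this form, so Lemma~\ref{lem:store} applies within this class.

Fix a scheme $\mathsf P$ with at least one random column. Call an observable variable of $\mathsf P$ \emph{accessible} if every extension of $\mathsf P$ has further extensions in which this variable is approximated, arbitrarily well in probability, by functions $\chi(U_o)$ as above. Allowing all continuous $\chi$ gives the same notion.

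\begin{lemma}
\label{lem:access}
Every observable variable of $\mathsf P$ is accessible.
\end{lemma}

\begin{proof}
The entries of $U_o$ are accessible, and so is $\bar y_o$ by Lemma~\ref{lem:store}. By taking successive extensions, a continuous function of finitely many accessible variables is accessible. So is a limit in probability of accessible variables. By the monotone class theorem, the accessible variables are therefore exactly those measurable with respect to a $\sigma$-field $\mathcal A$, up to null sets.

If $F_o$ is accessible, then so is $\sum_{u\sim o}F_u$. To see this, choose $\chi$ such that the event $A_o=\{|F_o-\chi(U_o)|>\epsilon\}$ has probability at most $\epsilon$. Unimodularity gives
\[
\E\sum_{u\sim o}\mathbf 1_{A_u}=\E[\deg(o)\mathbf 1_{A_o}]\le\big(\epsilon\,\E\deg(o)^2\big)^{1/2}.
\]
Thus $\sum_{u\sim o}\chi(U_u)$ approximates $\sum_{u\sim o}F_u$ in probability. A smooth truncation of this sum is a one-hop target, and it can be stored by Lemma~\ref{lem:store}.

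Using only the columns of $\mathsf P$, let $\mathcal T_0(v)=(U_v,\bar y_v)$. Let $\mathcal T_{r+1}(v)$ consist of $\mathcal T_0(v)$ and the multiset $\{\mathcal T_r(u):u\sim v\}$. The number of elements of this multiset in a Borel set is a sum over neighbours. By induction, every $\mathcal T_r(o)$ is $\mathcal A$-measurable.

The random column gives almost surely distinct values to distinct nodes. Identifying the vertices of the unfolding tree $\mathcal T_{r+1}(o)$ that carry equal values therefore recovers the marked ball $B_r(o)$. Hence $\mathcal A$ contains all observable information.
\end{proof}

Suppose that a one-hop scheme exposes $\gamma$. By Lemma~\ref{lem:access}, in a suitable extension the bounded variable $F^*$ is approximated in $L^2$ by some $\chi(U_o)$. This is a one-hop target. Writing it exposes the value \eqref{eq:expose}. By induction, one-hop schemes expose values arbitrarily close to every $\gamma_t$, and hence to $\gamma_*$.

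A last application of Lemma~\ref{lem:access} approximates the Bayes predictor by an output $f_v=\chi(U_v)$, shifted slightly as before. The left-continuity of $\cE$ proves (ii). \qed

\section{Proofs of the Corollaries}
\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:finite}}

Suppose that the claim fails along a sequence $G_n$. Degrees are bounded and types are finite, so a subsequence converges locally to some $\cG$. Let $R^T$ be the effective error of $\cG$. Theorem~\ref{thm:main} gives $\E|R_n^T-R^T|\to0$.

For fixed $n$, the union of $m$ disjoint copies of $G_n$ has the local law of $G_n$. By the theorem, the expected error on this union tends to $R^T(G_n)$ as $m\to\infty$. Choose $m_n$ so that the difference is at most $1/n$. The unions of $m_n$ copies of $G_n$ also converge locally to $\cG$. A third application of the theorem gives $R^T(G_n)\to R^T$, a contradiction. \qed

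\subsection{Proof of Corollary~\ref{cor:noise}}

At $W^0=0$ we have $f=0$, $J^0=0$ and $\Gamma^0=-\frac12Ma^\top$. By \eqref{eq:D},
\[
W^1=\tfrac\eta2\,(\kappa\sqrt s\,m\,\phi+\zeta)\,a^\top,\qquad \zeta\sim N(0,\kappa\E M_o^2).
\]
Then \eqref{eq:U} gives $U^1=\frac\eta2(M+\kappa smy+\xi)a^\top$, which is the stated formula.

Now take the CSBM with $s=0$, where $\E M_o^2>0$. The function $\psi$ is odd and strictly increasing. If $o$ is isolated, then $f_o$ is identically zero. Otherwise, $f_o$ is strictly increasing in $\xi_o$ and has no atom at zero. Thus Assumption~\ref{as:net}(ii) holds, and (i) holds as in Appendix~\ref{app:arch}.

The output $f_o$ involves only labels at even distance from $o$. Their joint law is the same for $\rho$ and $-\rho$, so we may assume $\rho>0$. Let each child copy its parent with probability $\rho$ and otherwise draw a uniform sign. This couples labellings $y^+\ge y^-$ with root labels $+1$ and $-1$. With the same $\delta$ and $\xi$, the outputs satisfy $f_o^+\ge f_o^-$. By oddness,
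\[
\PP(f_o^+<0)=\PP(f_o^->0)\le\PP(f_o^+>0).
\]
With positive probability, the two labellings differ at a training node at distance two. In that case $f_o^+>f_o^-$ for every $\xi$. Adding a common constant to all $\xi_v$ moves both outputs continuously from negative to positive values. The open set of $\xi$ on which $f_o^-<0<f_o^+$ is therefore non-empty, and it has positive probability. Hence the inequality above is strict, also given $\delta_o=0$, and the error is below $1/2$. \qed

\subsection{Proof of Corollary~\ref{cor:sym}}

Put $\varepsilon=(-1)^L$. We show by induction on $t$ that the processes for $\rho$ and $-\rho$ have the same $\theta^t$, coefficients and covariances, and the same weight variables after $\phi$ is replaced by $\varepsilon\phi$. In particular, $\E[\phi W^t]$ is multiplied by $\varepsilon$.

Let $P$ be one side of the bipartition of the tree. Let $P'=P$ if $L$ is even, and let $P'$ be the other side if $L$ is odd. Flipping all labels outside $P$ changes $\rho$ to $-\rho$. It preserves the labels on $P$ and multiplies those on $P'$ by $\varepsilon$.

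The outputs on $P$ depend on $U$ only through $P'$, and the gradients on $P'$ come only from losses on $P$. Thus \eqref{eq:U} and \eqref{eq:G} form a closed system for $(U,\Gamma)$ on $P'$ and $f$ on $P$. Labels enter it only through $\bar y$ on $P$ and through $y_v\E[\phi W^t]$ on $P'$. Both are unchanged, so the solution is unchanged.

Choose $P$ so that $o\in P'$. Then the law of $(\Gamma_o^r,\xi_o^r)_{r\le t}$ is unchanged and $\E[y_o\Gamma_o^t]$ is multiplied by $\varepsilon$. This preserves \eqref{eq:D}. Next choose $P$ so that $o\in P$. Then $J^t$ and the law of $(f_o,y_o,\delta_o)$ are unchanged. This closes the induction and proves the claim. \qed

\subsection{Proof of Corollary~\ref{cor:csbm}}

The estimates are classical for broadcasting on trees \cite{ekps}. Put $\lambda=c\rho^2$, and note that $\cE(\gamma)=(1-Q(\gamma))/(1-\tau)$.

\textbf{Below the threshold.} Take two conditionally independent, sign-symmetric observations of a uniform sign, whose posterior means have magnitudes $a$ and $b$. Given these magnitudes, the combined posterior mean has second moment
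\[
\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2 ,
\]
with the left side read as $1$ if $a=b=1$. Second moments of posterior means are therefore subadditive.

The observed label of the root contributes $\tau$. The observation $O_o$ contributes at most $\gamma$. Indeed, it is equivalent to $K$ observations of SNR $\gamma/K$, each of which contributes at most $\gamma/K+\gamma^2/K^2$ since $|\tanh z|\le|z|$. Passing an edge multiplies a posterior mean by $\rho$. Induction on the depth and martingale convergence give, for $\lambda<1$,
\[
Q(\gamma)\le\frac{\tau+\gamma}{1-\lambda}.
\]
If $\lambda+\kappa s^2<1$, then \eqref{eq:rec} yields $\gamma_*=O(\tau)$ and $Q(\gamma_*)=O(\tau)$. Hence $\cE(\gamma_*)\to1$.

\textbf{Above the threshold.} Suppose first that $s>0$. Choose $r$ such that $\Lambda=\sum_{j=0}^r\lambda^j$ satisfies $\kappa s^2\Lambda>1$. Let $|v|$ be the depth of $v$, and put $F=\sum_{|v|\le r}\rho^{|v|}O_v$. Then $\E[y_oF]=\sqrt\gamma\,\Lambda$ and $\E F^2=\Lambda+C\gamma$, with $C$ independent of $\tau$ and $\gamma$. Hence
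\[
Q(\gamma)\ge\frac{\gamma\Lambda^2}{\Lambda+C\gamma}.
\]
There are thus $\epsilon,\gamma^\circ>0$, independent of $\tau$, such that $\Psi(\gamma)\ge(1+\epsilon)\gamma$ on $[0,\gamma^\circ]$. Since $Q(0)\ge\tau$, we have $\gamma_1>0$, and so $\gamma_*\ge\gamma^\circ$. Linear prediction from $O_o$ gives $\cE(\gamma_*)\le1/(1+\gamma^\circ)$.

If $s=0$, then $\lambda>1$. For $F=\sum_{|v|=r}\bar y_v$ with $r\ge1$, the branching recursion gives
\[
\E[y_oF]=\tau(c\rho)^r,\qquad \E F^2=\tau^2(c\rho)^{2r}\sum_{j=0}^r\lambda^{-j}+\tau(1-\tau)c^r .
\]
Rescaling $F$ optimally and letting $r\to\infty$ gives $\cE(0)\le1/\lambda$ for every $\tau$. This proves (i).

\textbf{Comparison with label-free classifiers.} Let $\rho\neq0$. With positive probability, the tree is a single edge that joins a test root to a training node. On this event, revealing the label changes the posterior mean of $y_o$ almost surely. Hence $\cE(s)<\cE_0(s)$. Moreover,
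\[
s\ge\gamma_*\ge\Psi(0)\ge\frac{\kappa s^2\tau}{1+\kappa s\tau}\longrightarrow s\qquad(\kappa\to\infty).
\]
The function $\cE$ does not depend on $\kappa$ and is left-continuous, which proves (ii). \qed

\end{document}
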